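# Dimension-free bounds for the canonical interactions of pseudo-Gibbs distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampler run with incompatible conditional distributions converges to a joint distribution whose conditionals differ from those specified. We bound the difference at every cell of the table, uniformly in the number of variables. For strictly positive univariate conditionals on finite sets and a uniform random scan, each conditional probability of the limit is at least $e^{-4\lambda}/5$ times the smallest probability specified for that value. Here $\lambda$ is the largest total influence of one variable on the specified log probabilities. Neither near compatibility nor rapid mixing is assumed. An exponent linear in $\lambda$ is necessary, even for conditionals arbitrarily close to uniform. For small perturbations of a weakly dependent joint distribution, we obtain an error bound proportional to the perturbation. For a class of sparse, rapidly mixing logistic models, we show that the specified log odds approximate those of the limit as well as any polynomial-time algorithm can in the worst case, up to a constant factor, unless P = NP. Finally, the main bound implies that every stationary measure of a finite-range spin system with rates bounded away from zero and infinity has finite energy.

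*AMS subject classifications:* primary 62E10, 62H17; secondary 60J22, 60K35

*Keywords:* Canonical parameter; Dependency network; Finite energy; Incompatibility; Near-compatible; Pseudo-Gibbs sampler

## 1. Introduction

An analyst who must impute several hundred categorical items seldom writes down their joint distribution. It is easier to regress each item on a few others and to draw from the regressions in turn. The regressions are usually incompatible, so the procedure is only a pseudo-Gibbs sampler [1]. It still converges, and its limit becomes the joint model of the analysis. What that limit retains of the regressions is a basic question about conditional specification.

Compatibility itself is well understood [2,3]. Ip and Wang [4] reduced it to the agreement of the canonical interactions that different conditionals share. They also observed, in a $3\times4$ table, that the pseudo-Gibbs sampler alters all the interactions, including those on which the conditionals agree, and they suggested averaging the conflicting interactions instead. Their observation raises three questions about a model with $J$ variables: (1) whether the alterations can accumulate without bound as $J$ grows; (2) when they are as small as the conflict that causes them; and (3) whether they can be computed efficiently.

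Earlier work gives partial answers. Chen and Ip [5] and Kuo and Wang [6] study the limits produced by different scans. Takabatake and Akaho [7] bound averaged Kullback–Leibler discrepancies, which do not control individual cells. Lin et al. [8] prove perturbation bounds under strong spatial mixing. For lattice systems that are weakly coupled, the limit is known to have a summable set of interactions [9,10]. For strongly dependent models, the balance equations give a cellwise bound, but it deteriorates with $J$: a conditional probability of the limit is at least $1/J$ times the specified one.

We show that $J$ can be removed from this bound at every strength of dependence. The difficulty is that, once we condition on the entire final cell, the history of the sampler may be very atypical. Some variables may have been updated many times in the last instant, and each of those updates carries evidence about their regressors. We prove that the expected number of recent updates of each variable nevertheless stays bounded. The argument closes in the manner of Dobrushin's moment criterion for the existence of random fields [11], applied here to update counts.

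The following example introduces the model that will show our bound to be of the right order.

**Example 1.** Let $X_1$ and $X_2$ take the values $0,1,2$, and fix $0<\gamma\le1/2$. The conditional specified for $X_1$ is uniform. The conditional specified for $X_2$ is
$$
\left(\tfrac13,\tfrac{1+\gamma}3,\tfrac{1-\gamma}3\right)\ \text{ if } X_1=0,\qquad \left(\tfrac13,\tfrac13,\tfrac13\right)\ \text{ otherwise}. \tag{1}
$$
For $\gamma=1/2$, the random-scan sampler converges to
$$
\frac1{108}\begin{pmatrix}12&16&8\\12&13&11\\12&13&11\end{pmatrix},
$$
with rows indexed by $X_1$. For rows $0,1$ and columns $1,2$, the two conditionals specify the odds ratios $1$ and $3$. Their geometric mean is $1.73$, and the sampler produces $22/13=1.69$. The distortion is mild.

Now place variables on a tree in which each parent has $m$ children, and let each child depend on its parent through (1). However small $\gamma$ is, a sufficiently deep tree has a cell at which a conditional probability of the limit is exponentially small in $m\gamma$ (Theorem 4). On the other hand, no depth can make it smaller than exponential in $m\gamma$ (Theorem 1).

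The paper proceeds as follows. Section 2 defines influence and proves the bound on update counts. Section 3 answers the first two questions and determines the order of the worst-case error. Section 4 compares the sampler with averaged interactions, answers the third question, and treats infinite systems. Three longer proofs are in the appendices.

## 2. Influence and the history of the sampler

Let $X_1,\dots,X_J$ take values in finite sets of integers. For a cell $x$, write $x_{-i}$ for its coordinates other than $i$, and $x^{i,y}$ for the cell obtained by replacing $x_i$ with $y$. A *conditional model* consists of strictly positive probabilities $q_i(y\mid x)$, $1\le i\le J$, where $q_i(\cdot\mid x)$ is a distribution for $X_i$ that does not depend on $x_i$. We call $X_k$ a *regressor* of $X_i$ if $q_i$ depends on $x_k$.

The sampler repeatedly chooses $i$ uniformly and redraws $X_i$ from $q_i$. Its unique stationary distribution $\pi$ is the *pseudo-Gibbs distribution*. It satisfies
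$$
J\,\pi(x)=\sum_{j=1}^J q_j(x_j\mid x)\sum_y\pi(x^{j,y}). \tag{2}
$$
Keeping one term on the right gives the elementary bound $\pi(x_i\mid x_{-i})\ge q_i(x_i\mid x)/J$.

**Definition 1.** The *influence* of $X_i$ on $X_j$ is
$$
\ell_{ij}=\max\bigl|\log q_j(y\mid x)-\log q_j(y\mid x')\bigr|,
$$
where the maximum is over $y$ and over cells $x,x'$ that differ only in coordinate $i$. The *outgoing* and *incoming influences* of the model are
$$
\lambda=\max_i\sum_j\ell_{ij},\qquad \lambda'=\max_j\sum_i\ell_{ij}.
$$

In a main-effects logistic regression for binary $X_j$, the number $\ell_{ij}$ is at most the absolute coefficient of $X_i$. Thus $\lambda$ stays bounded as $J$ grows if the coefficients are bounded and each variable enters a bounded number of regressions.

**Definition 2.** The *discrepancy* of a positive joint distribution $\nu$ is
$$
D(\nu)=\max_{i,x,y}\left|\log\frac{\nu(x^{i,y})}{\nu(x)}-\log\frac{q_i(y\mid x)}{q_i(x_i\mid x)}\right|.
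$$

As in [4], let $\nabla_i$ be the difference between adjacent categories of $X_i$, and let $\nabla_b=\prod_{i\in b}\nabla_i$. The canonical interactions of $\nu$ are values of $\nabla_b\log\nu$. Regard $\log q_i$ as the function $x\mapsto\log q_i(x_i\mid x)$. For $i\in b$, at every cell,
$$
|\nabla_b\log\nu-\nabla_b\log q_i|\le2^{|b|-1}D(\nu).
$$
A bound on $D$ is therefore an approximate form of the Invariance Lemma of [4].

It is convenient to let each variable be updated at the times of its own rate-one Poisson clock. This does not change $\pi$. For the rest of this section and in Theorems 1 and 2, we also allow $q_i(y\mid x)$ to depend on $x_i$, in which case $\ell_{ii}$ may be positive. In these results $\lambda$ may be replaced by any upper bound, so we may assume $\lambda>0$.

Start the sampler from an arbitrary cell and run it for a time $s$. Its *history* is the list of updates $(t,k,y)$, each giving a time, a variable and the value drawn. Updates that repeat the current value are included. With respect to Lebesgue measure on the ordered times and counting measure on the other entries, the history has density
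$$
e^{-Js}\prod_{(t,k,y)}q_k\bigl(y\mid X(t-)\bigr). \tag{3}
$$
Let $N_k$ be the number of updates of $X_k$.

**Lemma 1** (*Comparison*). *Fix $j$, and define $H$ and $\tau$ in one of two ways.*

*(a) $H$ lists the updates of all variables other than $X_j$, and $\tau=s$.*

*(b) $H$ lists those updates together with the last update of $X_j$, and $\tau$ is the time of that update. If there is none, $\tau=0$.*

*Let $Q_H$ be the law under which $X_j$ is updated at rate one on $(0,\tau)$, each value being drawn from $q_j$ given the current cell, while the updates in $H$ are held fixed. Given $H$, the remaining updates have a density with respect to $Q_H$ that lies between $e^{-Y}$ and $e^{Y}$, where*
$$
Y=\sum_{(t,k,y)\in H}\ell_{jk}\ \le\ \sum_k\ell_{jk}N_k .
$$

**Proof.** Split the product in (3) into two parts. The factors of the remaining updates, multiplied by $e^{-\tau}$, form the density of $Q_H$. Let $L$ be the product of the factors of the updates in $H$. The required conditional density is $L/\int L\,dQ_H$.

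At any time, the cells produced by two completions of $H$ differ at most in coordinate $j$. The factor of an update of $X_k$ therefore varies by a ratio of at most $e^{\ell_{jk}}$. Hence $\sup L\le e^Y\inf L$. ∎

The next lemma is the main step. Its bound does not depend on how improbable the conditioning event is.

**Lemma 2** (*Update counts*). *Let $s=e^{-2\lambda}$. For any starting cell and any event $\mathcal E$ of positive probability that is determined by $X(s)$,*
$$
\max_j \mathrm E(N_j\mid\mathcal E)\le2+1/\lambda .
$$

**Proof.** Call the maximum $n$. It is finite, since each $N_j$ is unconditionally Poisson and $P(\mathcal E)>0$.

Fix $j$, take $H$ as in Lemma 1(b), and let $M$ be the number of updates not in $H$. Then $N_j\le1+M$. Under $Q_H$, the variable $M$ is Poisson with mean $\tau\le s$. By Lemma 1,
$$
\mathrm E(e^{2\lambda M}\mid H)\le e^Y\exp\{s(e^{2\lambda}-1)\}\le e^{Y+1}.
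$$
Jensen's inequality gives $2\lambda\,\mathrm E(M\mid H)\le Y+1$.

The list $H$ contains the last update of every variable that was updated. It therefore determines $X(s)$, and hence $\mathcal E$. Averaging over $H$ given $\mathcal E$ yields
$$
2\lambda\{\mathrm E(N_j\mid\mathcal E)-1\}\le1+\sum_k\ell_{jk}\,\mathrm E(N_k\mid\mathcal E)\le1+\lambda n .
$$
Maximizing over $j$ gives $\lambda n\le2\lambda+1$. ∎

## 3. Bounds for the pseudo-Gibbs interactions

**Theorem 1** (*Boundedness*). *For every $J$, every strictly positive model, and all $i$, $x$ and $y$,*
$$
\pi(X_i=y\mid X_{-i}=x_{-i})\ \ge\ \tfrac15\,e^{-4\lambda}\min_z q_i(y\mid z). \tag{4}
$$
*The same bound holds for the law of $X(t)$ at any time $t\ge1$, from any initial distribution.*

**Proof.** Start from a fixed cell, let $s=e^{-2\lambda}$, and put $\mathcal E=\{X_{-i}(s)=x_{-i}\}$. Take $H$ as in Lemma 1(a) with $j=i$. It determines $\mathcal E$.

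Under $Q_H$, the variable $X_i$ is updated at least once with probability $1-e^{-s}$. Its last update then gives $y$ with probability at least $q^-=\min_zq_i(y\mid z)$. Hence
$$
P(X_i(s)=y\mid H)\ge(1-e^{-s})\,q^-e^{-Y}.
$$
By Lemma 2, $\mathrm E(Y\mid\mathcal E)\le2\lambda+1$. Since $1-e^{-s}\ge(1-e^{-1})s$, Jensen's inequality gives
$$
P(X_i(s)=y,\ \mathcal E)\ge(1-e^{-1})\,e^{-4\lambda-1}q^-P(\mathcal E)\ge\tfrac15e^{-4\lambda}q^-P(\mathcal E).
$$
This inequality is linear in the law of the process, so it holds for every initial distribution. Apply it over the time interval $[t-s,t]$. Starting from $\pi$ gives (4). ∎

**Corollary 1.** *If all specified probabilities are at least $\delta$, then for every nonempty $b$ and at every cell,*
$$
|\nabla_b\log\pi|\le2^{|b|-1}\{4\lambda+\log(5/\delta)\},\qquad D(\pi)\le4\lambda+\log(5/\delta^2).
$$

**Proof.** All single-variable conditional probabilities of $\pi$ lie in $[\delta e^{-4\lambda}/5,\,1]$, and the specified ones lie in $[\delta,1]$. ∎

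The conditionals of [4] may have several response variables, and their response sets may overlap. Let $b_1,\dots,b_l$ be blocks covering $\{1,\dots,J\}$. Suppose that block $b_r$ is redrawn at rate one from $q_r(\cdot\mid x)$. Say that block $r$ *affects* block $k$ if $b_r\cap b_k\ne\emptyset$ or if $q_k$ depends on a coordinate in $b_r$.

**Theorem 2** (*Overlapping blocks*). *Suppose that all specified block probabilities are at least $\delta\in(0,1)$, and that each block affects at most $\Delta$ blocks, itself included. Under the stationary distribution, and at any time $t\ge1$, every value of a block has conditional probability at least $\delta^{4\Delta+1}/5$ given the variables outside the block.*

**Proof.** Put $\ell_{rk}=\log(1/\delta)$ if $r$ affects $k$, and $\ell_{rk}=0$ otherwise. Put $\lambda=\Delta\log(1/\delta)$ and $s=e^{-2\lambda}$. Lemmas 1(b) and 2 hold with blocks in place of variables. Indeed, changing the updates of block $r$ before its last one alters the cells only on $b_r$, and it leaves the final cell unchanged.

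Fix $r$ and a value $y$ for $b_r$. Let $H'$ list the updates of the other blocks, with all values written inside $b_r$ erased. It determines the final values outside $b_r$. Let $N$ count the updates in $H'$ of blocks that $r$ affects. The factors of all other updates in $H'$ do not depend on how $H'$ is completed, so they cancel from conditional probabilities.

After this cancellation, the total weight of all completions is at most $e^s$. To see this, sum over the unknown values from the last update to the first, each sum being at most one, and then integrate over the update times of block $r$.

Consider the completions in which block $r$ is updated, its last update writes $y$, and all erased values agree with $y$. They end with $X_{b_r}=y$, and their total weight is at least $(e^s-1)\delta^{N+1}$. Thus
$$
P(X_{b_r}(s)=y\mid H')\ge(1-e^{-s})\,\delta\,\exp\Bigl(-\sum_{k\ne r}\ell_{rk}N_k\Bigr).
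$$
The proof of Theorem 1 now gives the bound $\delta e^{-4\lambda}/5=\delta^{4\Delta+1}/5$. ∎

We return to univariate conditionals. The preceding bounds do not become small when the model is nearly compatible. The next one does, provided that the nearby joint distribution is weakly dependent.

**Theorem 3** (*Near compatibility*). *Let $\mu$ be a positive joint distribution with conditionals $\mu_j(\cdot\mid x)$. Let $c_{ij}$ be the largest total variation distance between $\mu_j(\cdot\mid x)$ and $\mu_j(\cdot\mid x')$ when $x,x'$ differ only in coordinate $i$, and suppose that $\sum_{j\ne i}c_{ij}\le c<1$ for all $i$.*

*Put $e_j(x)=\log\{q_j(x_j\mid x)/\mu_j(x_j\mid x)\}$. Suppose that, for all $i,j,x,y$,*
$$
|e_j(x)|\le\kappa,\qquad\sum_{k\ne i}|e_k(x^{i,y})-e_k(x)|\le\kappa,
$$
*where $\kappa\le(1-c)^2/25$. Then, for all $i,x,y$,*
$$
\left|\log\frac{\pi(x^{i,y})}{\pi(x)}-\log\frac{\mu(x^{i,y})}{\mu(x)}\right|\le\frac{7\kappa}{1-c}.
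$$
*In particular, $D(\pi)\le9\kappa/(1-c)$.*

The proof is in Appendix A. Theorem 3 restricts the total effect of a variable on the perturbations of all the other conditionals. It is not enough for each perturbation to be small, as the next result shows. The result also shows that the exponent in (4) has the right order.

**Theorem 4** (*Sharpness*). *Let $0<\gamma\le1/2$ and $m\ge1$. Consider a complete $m$-ary tree of three-valued variables, in which the root has the uniform conditional and every other variable depends on its parent through (1). All specified probabilities are within $\gamma/3$ of $1/3$, and $\lambda\le m\log\{1/(1-\gamma)\}\le2m\gamma$. For some height of the tree,*
$$
\pi(X_{\mathrm{root}}=1\mid\text{all other variables equal }1)\le9\,e^{-m\gamma/50}.
$$

The proof is in Appendix B. In these models the uniform distribution has discrepancy at most $\log\{(1+\gamma)/(1-\gamma)\}$. The large error is thus produced by the sampler and is not forced by the specification.

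Together, these results determine the worst-case error up to constants.

**Corollary 2** (*Order of the error*). *Let $0<\delta\le1/6$ and $\Lambda>0$. Let $D^*$ be the supremum of $D(\pi)$ over all conditional models, with any number of variables, whose probabilities are at least $\delta$ and for which $\lambda,\lambda'\le\Lambda$. There is an absolute constant $c_0>0$ such that*
$$
c_0\Lambda\le D^*\le\{4+25\log(5/\delta^2)\}\,\Lambda .
$$

**Proof.** For $\Lambda>1/25$, the upper bound follows from Corollary 1. For $\Lambda\le1/25$, fix a cell $x^\circ$ and let $\mu$ be the product of the distributions $q_j(\cdot\mid x^\circ)$. Theorem 3 applies with $c=0$ and $\kappa=\Lambda$, and it gives $D(\pi)\le9\Lambda$.

For the lower bound, take the two-variable model of Example 1 with $\log\{1/(1-\gamma)\}=\min(\Lambda,\log2)$. Its conditionals specify the values $0$ and $\log\{(1+\gamma)/(1-\gamma)\}$ for the same log odds ratio. The log odds ratio of $\pi$ is within $2D(\pi)$ of both, so $D^*\ge\min(\Lambda,\log2)/4$.

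For $\Lambda\ge\log 2$, also apply Theorem 4 with $\gamma=1/2$ and $m=\lfloor\Lambda/\log2\rfloor$. Some value of the root has conditional probability at least $1/3$, so $D^*\ge m/100-\log27$. The two lower bounds together give $c_0$. ∎

## 4. Discussions and applications

### 4.1. Averaged interactions

Consider binary variables with
$$
\operatorname{logit}q_j(1\mid x)=\beta_{j0}+\sum_{i\ne j}\beta_{ji}x_i .
$$
The conditionals are compatible exactly when $\beta_{ij}=\beta_{ji}$ for all $i\ne j$. Averaging the overlapping interactions, as proposed in [4], gives
$$
\mu(x)\propto\exp\Bigl(\sum_j\beta_{j0}x_j+\sum_{i<j}\bar\beta_{ij}x_ix_j\Bigr),\qquad\bar\beta_{ij}=\tfrac12(\beta_{ij}+\beta_{ji}).
$$

**Corollary 3.** *Let $\kappa=\max_j\sum_{i\ne j}|\beta_{ji}-\beta_{ij}|$ and $c=\frac14\max_i\sum_{j\ne i}|\bar\beta_{ij}|$. If $c<1$ and $\kappa\le(1-c)^2/25$, then for all intercepts, all $J$, every nonempty $b$ and every cell,*
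$$
|\nabla_b\log\pi-\nabla_b\log\mu|\le2^{|b|-1}\,\frac{7\kappa}{1-c}.
$$

**Proof.** The logistic function has slope at most $1/4$, so $c_{ij}\le|\bar\beta_{ij}|/4$. Write $e_j=g(\eta_j+d_j)-g(\eta_j)$. Here $\eta_j$ is the linear predictor of $\mu_j$, the two linear predictors differ by $d_j$, and $g$ is the log probability of $x_j$ as a function of the predictor. We have $|d_j|\le\kappa/2$, $|g'|\le1$ and $|g''|\le1/4$.

Hence $|e_j|\le\kappa/2$, and changing $x_i$ changes $e_j$ by at most $|\beta_{ji}-\beta_{ij}|/2+|\bar\beta_{ij}|\kappa/8$. These changes sum over $j\ne i$ to at most $\kappa/2+c\kappa/2\le\kappa$. Theorem 3 applies. ∎

Under these conditions, the sampler moves each interaction of a given order by no more than a constant multiple of the conflict. This includes the interactions on which the conditionals agree.

### 4.2. Computing the exact distribution

For compatible conditionals, every interaction of $\pi$ can be read from the specification [4]. For incompatible ones, the sampler can be fast while the interactions of its limit are intractable.

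**Theorem 5** (*Intractability*). *There are constants $c_1>0$ and $K_0\ge7$ with the following property. Fix an integer $K\ge K_0$, put $\theta=\log K$, and consider the binary models*
$$
\operatorname{logit}q_j(1\mid x)=-8\theta+\theta\sum_{i\in R_j}x_i ,
$$
*in which each variable has at most three regressors and is a regressor of at most three variables. Then $D(\pi)\le30\theta$, and the sampler mixes in $O(J\log J)$ steps. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given such a model, an index $i$ and a cell $x$, always approximates $\log\{\pi(x^{i,1})/\pi(x^{i,0})\}$ to within $c_1\theta$.*

The proof is in Appendix C. For these models, the specified log odds are the best efficient approximation to those of $\pi$ in the worst case, up to a constant factor.

Approximate conditioning in Bayesian networks is known to be hard [12], as is deciding compatibility for succinctly encoded conditionals [13]. Here the conditionals are small explicit tables, and all variables but one are observed. The hardness comes from the unobserved order of the updates.

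### 4.3. Infinite systems

A random field is *uniformly non-null*, or has uniform *finite energy*, if its single-site conditional probabilities are bounded away from zero. Gibbs measures are characterized by this property together with quasilocality [14].

Liggett [15, p. 224] conjectured that translation-invariant finite-range spin systems with strictly positive rates have Gibbsian stationary measures; see [14] for discussion. Non-nullness can fail for automata with one-sided noise [16]. It is immediate for synchronous updating with positive noise. In continuous time it follows wherever the Gibbs property is known, as at high noise [9,10], but we know of no earlier general proof. Theorem 2 supplies one.

**Corollary 4** (*Finite energy*). *Consider a finite-range system on $\mathbb Z^d$ with $k\ge2$ states per site, in which each site jumps to each other state at a rate in $[r_-,r_+]$, where $r_->0$. Suppose that each site affects the rates of at most $\Delta$ sites, itself included, and put $\delta=r_-/(kr_+)$. Every stationary measure $\nu$ satisfies*
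$$
\nu(X_v=y\mid X_u,\ u\ne v)\ge\delta^{4\Delta+1}/5\quad\text{almost surely,}
$$
*for all sites $v$ and states $y$.*

**Proof.** Give each site a clock of rate $kr_+$. At each ring, let the site move to a different state with probability equal to the jump rate divided by $kr_+$, and let it stay otherwise. All these probabilities are at least $\delta$.

Start from any configuration and freeze the sites outside a finite box containing $v$. Apply Theorem 2 to single-site blocks, after rescaling time. For finite $F\not\ni v$ and $t=1/(kr_+)$, it gives
$$
P(X_v(t)=y,\ X_F(t)=x_F)\ge\tfrac15\delta^{4\Delta+1}P(X_F(t)=x_F).
$$
As the box increases, the finite systems converge in distribution to the infinite one [15, Ch. I], so the inequality persists. Integrate the initial configuration against $\nu$. Then let $F$ increase to $\mathbb Z^d\setminus\{v\}$ and use martingale convergence. ∎

No uniqueness, monotonicity or translation invariance is needed. As one application, Burton and Keane [17] proved that a translation-invariant binary field with finite energy has almost surely at most one infinite cluster of ones. This now applies to every translation-invariant stationary measure of a binary system as in Corollary 4, including the continuous-time version of Toom's model with two-sided noise.

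### 4.4. Conclusion

For strictly positive models with bounded local influence and probabilities bounded below, the distortion that the pseudo-Gibbs sampler causes in an interaction of a given order does not grow with the number of variables. Its worst-case size is proportional to the influence, and it can be intractable to compute even when the sampler mixes rapidly.

Two limitations remain. The constant $4$ in (4) and the constant in Theorem 4 are far apart, and we have not determined the best one. Also, our bounds concern the size of interactions, not their decay with distance, so Corollary 4 makes no assertion about quasilocality.

## Appendix A. Proof of Theorem 3

The argument is a discrete maximum principle, analogous to Bernstein's method for gradient estimates.

Let $f=\pi/\mu$ and $A_jf(x)=\sum_y\mu_j(y\mid x)f(x^{j,y})$. Dividing (2) by $\pi(x)$ gives
$$
\sum_ju_j(x)=J,\qquad u_j(x)=e^{e_j(x)}\,\frac{A_jf(x)}{f(x)}. \tag{A.1}
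$$
Let $R=1+\rho$ be the maximum of $f(x')/f(x)$ over pairs of cells that differ in at most one coordinate. We first show that
$$
(1-c-\kappa-\rho)\rho\le3\kappa. \tag{A.2}
$$
This is trivial if $\rho=0$. Otherwise, choose a maximizing pair $x,x'$, and let $i$ be the coordinate in which they differ.

Take $j\ne i$. We have $f((x')^{j,y})\le Rf(x^{j,y})$ and $f(x')=Rf(x)$. Moreover, the numbers $f(x^{j,y})$, as $y$ varies, lie in an interval of length at most $\rho f(x)$. Therefore
$$
\frac{A_jf(x')}{f(x')}\le\sum_y\mu_j(y\mid x')\frac{f(x^{j,y})}{f(x)}\le\frac{A_jf(x)}{f(x)}+c_{ij}\rho .
$$
Since $A_jf(x)\le Rf(x)$, it follows that
$$
u_j(x')-u_j(x)\le e^\kappa\{R\,|e_j(x')-e_j(x)|+c_{ij}\rho\}.
$$
Sum over $j\ne i$ and use (A.1) at both cells to obtain
$$
u_i(x)-u_i(x')\le e^\kappa(R\kappa+c\rho).
$$

Next, $A_if(x)=A_if(x')$. This common value is at least $f(x)$, because $f(x^{i,y})\ge f(x')/R=f(x)$ for every $y$. Hence $u_i(x)-u_i(x')\ge e^{-\kappa}-e^\kappa/R$ whenever the right side is positive. Whether or not it is positive, we get
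$$
e^{-2\kappa}-1/R\le R\kappa+c\rho .
$$
The inequalities $e^{-2\kappa}\ge1-2\kappa$ and $1/R\le1-\rho+\rho^2$ now give (A.2).

Write $g=1-c$, so that $\kappa\le g^2/25\le g/25$. If $\rho\le g/2$, then (A.2) gives
$$
\rho\le\frac{3\kappa}{0.46\,g}\le\frac{7\kappa}g\le\frac{7g}{25}.
$$
Thus $\rho$ cannot lie in $(7g/25,\,g/2]$.

Replace $q_j$ by $(1-t)\mu_j+tq_j$, for $0\le t\le1$. This replaces $e_j$ by $\log(1-t+te^{e_j})$, a 1-Lipschitz function of $e_j$ that vanishes at zero. The hypotheses therefore hold for all $t$ with the same $\kappa$. The stationary distribution is continuous in $t$, and $\rho=0$ at $t=0$. Hence $\rho\le g/2$ at $t=1$, and $\log R\le\rho\le7\kappa/g$.

Finally, the log odds of $q_i$ and $\mu_i$ differ by at most $2\kappa$, which gives the bound on $D(\pi)$. ∎

## Appendix B. Proof of Theorem 4

The idea is that conditioning forces the last update of a parent to be more recent than those of most of its children. The time scale then halves from one level to the next, until it is exponentially small.

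(I) *A recursion.* Consider the stationary continuous-time sampler, and measure time backwards from the present by age $t\ge0$. Every update gives $0$ with probability $1/3$, regardless of the parent. The sets of ages at which the variables equal $0$ are therefore independent copies of one random set $Z$. A variable acts on its descendants only through this set.

For a variable of height $h$, with leaves at height $0$, let $G_h(Z)$ be the probability that all its proper descendants now equal $1$, given its set $Z$. Thus $G_0=1$. Define
$$
\psi_h(t)=\mathrm E\,G_h\bigl(Z\cap(t,\infty)\bigr),
$$
and let $\sigma_h$ be the probability measure on $[0,\infty)$ with density proportional to $e^{-t}\psi_h(t)$.

The age of a variable's last update has density $e^{-t}$. Given that this update has age $t$ and is nonzero, the variable's zero set is distributed as $Z\cap(t,\infty)$. If its parent has zero set $Z'$, the variable and all its descendants thus equal $1$ with probability
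$$
\frac13\int_0^\infty e^{-t}\psi_h(t)\{1+\gamma\mathbf 1(t\in Z')\}\,dt .
$$
The $m$ subtrees of a parent are conditionally independent, so
$$
G_{h+1}(Z)=C_h\{1+\gamma\sigma_h(Z)\}^m \tag{B.1}
$$
for a constant $C_h>0$. In particular, every $\psi_h$ is nonincreasing.

In the tree of height $h$, the conditional probability in the theorem equals $z_h/3$, where
$$
z_h=\frac1{\psi_h(0)}\int_0^\infty e^{-t}\psi_h(t)\,dt\le1 .
$$
The density of $\sigma_h$ is nonincreasing and is at most $1/z_h$. Its median $a_h$ therefore satisfies $a_h\ge z_h/2$. Also, $a_0=\log2$.

(II) *Halving the median.* We claim that
$$
a_h\le1\ \text{ and }\ z_h^2\ge700(1+\gamma/24)^{-m}\quad\Longrightarrow\quad a_{h+1}\le a_h/2. \tag{B.2}
$$
Write $a=a_h$, $z=z_h$ and $t_0=z/16$, so that $t_0\le a/8$. The density bound gives $\sigma_h([0,t_0])\le1/16$. Monotonicity of the density gives $\sigma_h([0,a/4])\ge1/8$. Hence $\sigma_h((t_0,a/4])\ge1/16$.

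Let $B$ be the event that the most recent update in the process defining $Z$ gives $0$ and has age in $(a/4,a/2)$. This event is independent of $Z\cap(a/2,\infty)$, and
$$
P(B)=\tfrac13(e^{-a/4}-e^{-a/2})\ge a/20\ge z/40 .
$$
On $B$, the set $Z$ contains $[0,a/4]$, so
$$
\sigma_h\bigl(Z\cap(t_0,\infty)\bigr)\ge\sigma_h\bigl(Z\cap(a/2,\infty)\bigr)+1/16 .
$$
Since $1+\gamma\sigma_h(\cdot)\le3/2$, equation (B.1) gives
$$
\psi_{h+1}(t_0)\ge\frac z{40}\,(1+\gamma/24)^m\,\psi_{h+1}(a/2).
$$
Consequently,
$$
\int_0^{a/2}e^{-t}\psi_{h+1}(t)\,dt\ge t_0e^{-t_0}\psi_{h+1}(t_0)\ge\frac{z^2}{700}(1+\gamma/24)^m\,\psi_{h+1}(a/2).
$$
By hypothesis, the last expression is at least $\psi_{h+1}(a/2)$, which in turn is at least $\int_{a/2}^\infty e^{-t}\psi_{h+1}(t)\,dt$. This proves (B.2).

(III) *Conclusion.* Suppose that the lower bound on $z_h$ in (B.2) held for all $h$. Induction would give $z_h\le2a_h\le2^{1-h}$, which contradicts that bound for large $h$. Hence, for some $h$,
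$$
\frac{z_h}3<\frac{\sqrt{700}}3(1+\gamma/24)^{-m/2}\le9e^{-m\gamma/50},
$$
where we used $\log(1+\gamma/24)\ge\gamma/25$. ∎

## Appendix C. Proof of Theorem 5

Put $\varepsilon=K^{-8}$. All specified probabilities are at least $\varepsilon/2$, and $\lambda\le3\theta$. Corollary 1 gives $D(\pi)\le28\theta+\log20\le30\theta$.

Changing one variable changes at most three conditionals, each by at most $K^{-5}$ in total variation. Path coupling [18] therefore contracts expected Hamming distance by a factor of $1-(1-3K^{-5})/J$ per step. This proves the mixing statement.

For hardness we use the following result [19]. There is a constant $g>0$ such that it is NP-hard to approximate the independence number $\alpha$ of an $n$-vertex graph of maximum degree three to within $gn$.

(I) *The model.* Given such a graph, with $e$ edges, we use a vertex-splitting construction of Karp [20]. Introduce variables $U_v$ and $W_v$ for each vertex $v$, so that $J=2n$. Draw an arc $U_v\to W_v$ for each $v$, and an arc $W_u\to U_v$ for each ordered pair of adjacent vertices. An arc $i\to j$ means that $i\in R_j$. The degree conditions hold, and each variable meets at most four arcs.

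For a set $S$ of variables, let $f(S)$ be the largest number of arcs within $S$ that point forward in an ordering of $S$. Write $f^*$ for its value on the set of all variables. We claim that
$$
f^*=2e+\alpha .
$$
In any ordering, the four-cycle belonging to each edge contains a backward arc. Assign each backward arc to the vertex of its head. The assigned vertices form a vertex cover, so at least $n-\alpha$ of the $n+2e$ arcs point backward.

Conversely, let $I$ be a maximum independent set and $C$ its complement. Any ordering that lists the four groups $W_C,U_I,W_I,U_C$ in this sequence has $2e+\alpha$ forward arcs. Such orderings form a fraction at least $4^{-J}$ of all orderings.

(II) *Two cell probabilities.* Let $p(S)=\pi(X_j=1\text{ for all }j\in S)$ and $d_j(S)=|R_j\cap S|$. Stationarity gives
$$
|S|\,p(S)=\sum_{j\in S}\mathrm E_\pi\bigl[q_j(1\mid X)\,\mathbf 1\{X_k=1\text{ for all }k\in S\setminus\{j\}\}\bigr]. \tag{C.1}
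$$
On the event in the $j$th term, $q_j(1\mid X)\ge\varepsilon K^{d_j(S)}/2$. Iterating (C.1) shows that $\pi(1,\dots,1)$ is at least $(\varepsilon/2)^J$ times the average, over all orderings, of $K$ raised to the number of forward arcs. By (I),
$$
\pi(1,\dots,1)\ge(\varepsilon/8)^JK^{f^*}.
$$

For an upper bound, put $w(S)=(2\varepsilon)^{|S|}K^{f(S)}$ and $M=\max_Sp(S)/w(S)$. The $j$th term of (C.1) is at most
$$
\varepsilon K^{d_j(S)}p(S\setminus\{j\})+\varepsilon K^3\sum_{k\in R_j\setminus S}p\bigl((S\setminus\{j\})\cup\{k\}\bigr).
$$
We have $f(S\setminus\{j\})+d_j(S)\le f(S)$ and $f((S\setminus\{j\})\cup\{k\})\le f(S)+4$. For nonempty $S$ and $K\ge7$, it follows that
$$
p(S)\le\left(\tfrac12+3\varepsilon K^7\right)Mw(S)<Mw(S).
$$
The maximum is therefore attained at the empty set, so $M=1$ and $\pi(1,\dots,1)\le(2\varepsilon)^JK^{f^*}$.

Finally, $q_j(0\mid x)\ge1/2$ for all $j$ and $x$. The analogue of (C.1) for zeros gives $2^{-J}\le\pi(0,\dots,0)\le1$.

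(III) *The reduction.* Combining these bounds,
$$
\left|\log\frac{\pi(1,\dots,1)}{\pi(0,\dots,0)}-J\log\varepsilon-\theta(2e+\alpha)\right|\le J\log8 .
$$
The logarithm of the ratio is a sum of $J$ conditional log odds, obtained by changing one variable at a time. Approximating each of them to within $c_1\theta$ determines $\alpha$ to within $n\{2c_1+(2\log8)/\theta\}$. This is at most $gn$ if $c_1=g/4$ and $\log K_0\ge(4\log8)/g$. ∎
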